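# Polynomial and exponential complexity of a Jacobian smoothing algorithm for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each Kanzow–Kleinmichel function $\varphi_\lambda$ with $2\le\lambda<4$, we propose a path-following algorithm whose only search direction is the Jacobian smoothing direction, and we determine how its complexity depends on $\lambda$. On a suitably scaled monotone linear complementarity problem with a solution in $[0,R]^n$, it reaches residual $\varepsilon$ in $O(n^2L^2e^{8(4-\lambda)n})$ iterations, where $L=\max\{1,\ln(R/\varepsilon)\}$. It is therefore polynomial for $\lambda=4-1/n$, without regularity or strict feasibility. Conversely, there are problems with polynomially bounded bit length, solution norm and $L$ on which the algorithm, run with a small tracking tolerance, needs at least $n^{-2}e^{(4-\lambda)n/16000}$ iterations for every permitted choice of steps. In particular, it is exponential for the Fischer–Burmeister function.

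**Keywords:** Complementarity problems, complementarity function, Jacobian smoothing method, polynomial complexity, Klee–Minty cube.

**MSC2010:** 49M15, 90C33, 90C60.

## 1. Introduction

Given a continuously differentiable map $F\colon\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. When $F(x)=Mx+q$ and $M$ is positive semidefinite, not necessarily symmetric, it is a *monotone linear complementarity problem* (LCP). This class contains linear and convex quadratic programming.

Kanzow and Kleinmichel [9] introduced complementarity functions $\varphi_\lambda$, $0<\lambda<4$. They are the case $\mu=0$ of the smoothing [1]

$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b.$$

The Fischer–Burmeister function is $\varphi_2$. Let $\Phi_{\lambda\mu}(x)$ have components $\varphi_{\lambda\mu}(x_i,F_i(x))$, and let $\Phi_\lambda=\Phi_{\lambda0}$. The NCP is equivalent to $\Phi_\lambda(x)=0$. The *Jacobian smoothing* strategy of Chen, Qi and Sun [3] and Kanzow and Pieper [10] treats this system through the mixed Newton equation

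$$\Phi'_{\lambda\mu}(x)\,d=-\Phi_\lambda(x),\tag{1}$$

in which only the matrix is smoothed.

In [15], Sánchez, Pérez and Martínez extend the convergence theory of [10] to every $\lambda$. In their experiments the customary dynamic choice of $\lambda$ does no better than a random one, and they ask how $\lambda$ should be related to the problem. The asymptotic theory cannot decide this, since it is the same for all $\lambda$.

Iteration bounds are known for methods that also smooth the right-hand side. Those of Burke and Xu [2] depend on a condition measure of $M$, and that of Hotta, Inaba and Yoshise [7] is polynomial in $1/\varepsilon$. Xu and Burke [17] obtain a polynomial bound by rescaling the direction and keeping the iterates positive. Recently, Dai, Diao, Liu and Zhang [4] matched the short-step interior-point bound with a smoothing Newton method for strictly feasible linear programs over symmetric cones. We know of no polynomial bound for a method based on (1), and of no result separating members of the family $\varphi_\lambda$ by complexity.

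In this paper we obtain both, for $2\le\lambda<4$. We keep (1) and change only the rules for the step and for $\mu$. Consider a monotone LCP with a solution $x^*$, scaled so that $\|F(R\mathbf 1)\|_\infty\le R/32$ at the starting point $R\mathbf 1=(R,\dots,R)^T$. With its tracking tolerance $\sigma$ fixed, our algorithm finds $x$ with $\|\min\{x,F(x)\}\|_\infty\le\varepsilon$ in

$$O\Big(\big(n+\|x^*+F(x^*)\|_1/R\big)^2L^2\,e^{(4-\lambda)\min\{3L,\,8n\}}\Big)$$

iterations, where $L=\max\{1,\ln(R/\varepsilon)\}$. For $\sigma\le10^{-6}$, we also construct problems on which the factor in front of the exponential is polynomial in $n$ and every run takes at least

$$n^{-2}e^{(4-\lambda)n/16000}$$

iterations. For such $\sigma$, a choice $\lambda=\lambda_n\in[2,4)$ thus makes the algorithm polynomial if and only if $4-\lambda_n=O(\ln n/n)$. The lower bound comes from the geometry of (1): the continuous trajectory that the algorithm follows oscillates that many times.

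The paper is organized as follows. Section 2 rewrites (1) in shifted variables. Section 3 defines the paths that we follow and gives their basic properties. Section 4 presents the algorithm and shows that it is well defined. Section 5 proves the upper bound, and Section 6 the lower bound. Section 7 contains final remarks.

## 2. The Jacobian smoothing strategy in shifted variables

Throughout, $2\le\lambda<4$ and $\nu=1-\lambda/4\in(0,\frac12]$. With $G_\mu=\sqrt{(a+b)^2+4\nu(\mu-ab)}$, we have $\varphi_{\lambda\mu}(a,b)=G_\mu-a-b$. For $\mu>0$, define

$$G=G_\mu,\quad \rho=\frac{\varphi_{\lambda\mu}(a,b)}{2\nu},\quad \eta=\frac\rho\mu,\quad u=a+\rho,\quad v=b+\rho,\quad \gamma=\frac{G-G_0}{G+G_0}\in(0,1].$$

The next proposition shows that $\rho$ shifts $(a,b)$ into the positive quadrant. For the smoothed minimum function, a shift of this kind underlies the analysis in [8].

**Proposition 2.1.** *The following statements hold.*

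a) *$u,v>0$, $\;uv=\mu+(1-\nu)\rho^2$, $\;u+v=G+2(1-\nu)\rho$, and $ab=\mu-\rho G+\nu\rho^2$.*

b) *$G\,d\rho=d\mu-v\,da-u\,db$.*

c) *$\dfrac{\varphi_\lambda(a,b)}{2\nu}=\rho-\dfrac{(1+\gamma)\mu}{G}$, $\;\dfrac{\gamma}{(1+\gamma)^2}=\dfrac{\nu\mu}{G^2}$, and $\min\{u,v\}\ge\dfrac{(1+\gamma)\mu}{G}$.*

*Proof.* Squaring $G=a+b+2\nu\rho$ gives

$$\nu\rho^2+(a+b)\rho+ab=\mu.\tag{2}$$

The identities in a) follow, and differentiating (2) gives b). Since $uv>0$, the numbers $u$ and $v$ have the same sign. If both were negative, then $u+v<-2\sqrt{1-\nu}\,|\rho|$, which would give $G<0$.

The identities in c) follow from $G^2-G_0^2=4\nu\mu$ and $1+\gamma=2G/(G+G_0)$. Finally, letting $\mu\to0$ in $u,v>0$ gives $\min\{a,b\}+\varphi_\lambda(a,b)/(2\nu)\ge0$. By the first identity in c), this is the last inequality. ∎

From now on $y=F(x)$, and a subscript $i$ denotes evaluation at $(a,b)=(x_i,y_i)$. We omit it when one component is fixed. For a velocity $\dot x$ and $\dot y=F'(x)\dot x$, Proposition 2.1 gives

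$$\big[\Phi'_{\lambda\mu}(x)\dot x+\Phi_\lambda(x)\big]_i=-\frac{2\nu}{G_i}\,r_i,\qquad r_i=v_i\dot x_i+u_i\dot y_i-G_i\rho_i+(1+\gamma_i)\mu.\tag{3}$$

Thus $r$ measures the error in the mixed Newton equation.

## 3. Preliminaries

In this section we define a neighborhood and a class of paths that stay in it. We assume that $F$ is *monotone*, that is, $(x-x')^T(F(x)-F(x'))\ge0$ for all $x,x'\in\mathbb R^n$.

**Definition 3.1.** The set $\mathcal N$ consists of the pairs $(x,\mu)$ with $\mu>0$ and $0\le\rho_i\le\frac12\sqrt\mu$ for all $i$.

**Definition 3.2.** Let $0\le\delta\le1/300$. A *$\delta$-path* is a continuous, piecewise $C^1$ curve $x(t)$, together with $\mu(t)=\mu(0)e^{-(1-\delta)t}$, such that $(x(0),\mu(0))\in\mathcal N$ and

$$|r_i(t)|\le\delta\mu(t)\quad\text{for all } i \text{ and } t.\tag{4}$$

At break points, derivatives are one-sided.

A $0$-path satisfies $\Phi'_{\lambda\mu}(x)\dot x=-\Phi_\lambda(x)$ and $\dot\mu=-\mu$. We call it a *Jacobian smoothing trajectory*.

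**Lemma 3.3.** *In $\mathcal N$, every component satisfies:*

a) *$G\ge1.2\sqrt\mu$, $\;G\le u+v\le2G$, and $\mu\le uv\le\frac54\mu$;*

b) *$\gamma\le0.37$, $\;\nu\mu/G^2\le\gamma\le2\nu\mu/G^2$, and $\gamma\sqrt\mu/G\le0.23$;*

c) *$ab\le\mu-\frac34\rho G$ and $|\min\{a,b\}|\le\sqrt\mu$.*

*Proof.* Let $\chi=\rho/\sqrt\mu\in[0,\frac12]$. From $u+v\ge2\sqrt{uv}$,

$$G/\sqrt\mu\ge2\sqrt{1+(1-\nu)\chi^2}-2(1-\nu)\chi\ge\sqrt{5-\nu}-1+\nu\ge g:=1.2+0.8\nu,$$

because the second expression decreases in $\chi$. Part a) now follows from Proposition 2.1 a).

Both $\nu/g^2$ and $\nu/g^3$ increase on $(0,\frac12]$. Hence $\gamma/(1+\gamma)^2\le0.5/1.6^2<0.37/1.37^2$, so $\gamma\le0.37$ and $1\le(1+\gamma)^2\le2$. Moreover, $\gamma\sqrt\mu/G\le1.37^2\cdot0.5/1.6^3<0.23$. This proves b).

The first bound in c) follows from $\nu\rho\le G/4$. The second follows from $ab\le\mu$ and $a,b>-\rho$. ∎

We use the starting point

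$$x^0=R\mathbf 1,\qquad \mu_0=R^2/16,\qquad\text{where }\ \|F(R\mathbf 1)\|_\infty\le R/32.\tag{5}$$

For any $R>0$, the last condition can be met by multiplying $F$ by a positive constant. This does not change the solutions.

**Lemma 3.4.** *The pair (5) belongs to $\mathcal N$ and satisfies $\frac{2}{5R}\le\eta_i\le\frac2R$ for all $i$.*

*Proof.* Here $\frac{31}{32}R\le a+b\le\frac{33}{32}R$ and $\frac1{32}R^2\le\mu_0-ab\le\frac3{32}R^2$. Thus $\rho>0$. Equation (2) gives first $\rho\le3R/31<R/8$, and then $\rho\ge R/35$. ∎

The next identity drives both complexity bounds. Along a trajectory, the normalized shift $\eta_i$ increases at the rate $\gamma_i/G_i$, and $\gamma_i$ carries the factor $4-\lambda$.

**Proposition 3.5.** *A $\delta$-path stays in $\mathcal N$ and satisfies*

$$\dot\eta_i=-\delta\eta_i+\frac{\gamma_i+\theta_i}{G_i},\qquad0\le\theta_i\le2\delta.\tag{6}$$

*In particular, $e^{\delta t}\eta_i(t)$ is nondecreasing.*

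*Proof.* Put $\theta=\delta-r/\mu$. Proposition 2.1 b) and (3) give

$$\dot\rho=-\rho+(\gamma+\theta)\mu/G.\tag{7}$$

This yields (6), and hence $\rho\ge0$. For $\chi=\eta\sqrt\mu$ we obtain

$$\dot\chi=-\tfrac{1+\delta}2\chi+(\gamma+\theta)\sqrt\mu/G.$$

At a point of $\mathcal N$ with $\chi=\frac12$, this is at most $-0.25+0.23+2\delta<0$. So the path cannot leave $\mathcal N$. ∎

**Lemma 3.6.** *For $\mu>0$, the matrix $\Phi'_{\lambda\mu}(x)$ is nonsingular. If $\dot y=F'(x)\dot x$, then*

$$\sum_i\Big(\frac{v_i}{u_i}\dot x_i^2+\frac{u_i}{v_i}\dot y_i^2\Big)\le\frac1\mu\sum_i(v_i\dot x_i+u_i\dot y_i)^2.$$

*Proof.* Expand $\sum_i(v_i\dot x_i+u_i\dot y_i)^2/(u_iv_i)$, and use $\dot x^T\dot y\ge0$ and $u_iv_i\ge\mu$. If $\Phi'_{\lambda\mu}(x)\dot x=0$, the right-hand side vanishes, so $\dot x=0$. ∎

## 4. New algorithm

In this section $F(x)=Mx+q$ is monotone.

**Algorithm 1** (*Path-following Jacobian smoothing method*).

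**S0.** Choose $\lambda\in[2,4)$, $\varepsilon>0$ and a tracking tolerance $\sigma\in(0,10^{-2}]$. Take $x^0,\mu_0$ as in (5). Set $L=\max\{1,\ln(R/\varepsilon)\}$, $T=3L$, $\delta=\sigma/T$ and $k=0$.

**S1.** If $\|\min\{x^k,F(x^k)\}\|_\infty\le\varepsilon$, stop.

**S2.** Solve $\Phi'_{\lambda\mu_k}(x^k)d^k=-\Phi_\lambda(x^k)$.

**S3.** At $(x^k,\mu_k)$, compute

$$\Omega_k=2\sqrt n+\Big(\sum_iG_i^2\eta_i^2\Big)^{1/2},\qquad\hat h_k=\frac{\delta}{10\,\Omega_k^2}.$$

Take $h_k=\hat h_k$, or any larger $h_k$ such that (4) holds along $(x^k+td^k,\ \mu_ke^{-(1-\delta)t})$ for $0\le t\le h_k$.

**S4.** Set $x^{k+1}=x^k+h_kd^k$ and $\mu_{k+1}=\mu_ke^{-(1-\delta)h_k}$. Increase $k$ by one and return to **S1**.

The test in **S1** is independent of $\lambda$. This matters because $\Phi_\lambda$ can be small merely because $\lambda$ is close to 4. In **S4**, the parameter $\mu$ decreases at almost the rate that the Newton model predicts for the residual. In [10, 15], it is instead tied to the square of the residual. The iterates need not be nonnegative.

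**Proposition 4.1.** *Algorithm 1 is well defined, and the polygon through its iterates is a $\delta$-path.*

*Proof.* By Lemma 3.6 and Proposition 3.5, it suffices to prove (4) on $[0,\hat h_k]$ when $(x^k,\mu_k)\in\mathcal N$. Write $\Omega=\Omega_k\ge2$, and let bars denote values at $t=0$.

Since $r(0)=0$, the right-hand side in Lemma 3.6 is at most $\Omega^2\bar\mu$. For a fixed component, the constants $\dot a=d_i^k$ and $\dot b=(Md^k)_i$ therefore satisfy

$$2|\dot a\dot b|\le\Omega^2\bar\mu,\qquad|\dot a|+|\dot b|\le\Omega(\bar u+\bar v)\le2\Omega\bar G.$$

Also, $\bar\rho\le\Omega\bar\mu/\bar G$.

Suppose that (4) holds on $[0,t']$, where $t'\le\hat h_k$. The segment then lies in $\mathcal N$, and (7) gives $|\dot\rho|\le\frac12\sqrt\mu$. Hence

$$|\dot G|=|\dot a+\dot b+2\nu\dot\rho|\le2.25\,\Omega\bar G.$$

Since $\Omega\hat h_k\le1/6000$, both $G/\bar G$ and $\mu/\bar\mu$ lie in $[0.99,1.01]$. Using (7) again, $\rho$ and $|\dot\rho|$ are at most $1.01\,\Omega\bar\mu/\bar G$. Differentiating $\gamma/(1+\gamma)^2=\nu\mu/G^2$ gives

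$$|\dot\gamma|\le\frac{\gamma(1+\gamma)}{1-\gamma}\Big(1+\frac{2|\dot G|}G\Big)\le0.81(1+4.6\,\Omega)\le2.1\,\Omega^2.$$

Now

$$\dot r=2\dot a\dot b+\dot\rho(\dot a+\dot b)-\dot G\rho-G\dot\rho+\dot\gamma\mu+(1+\gamma)\dot\mu.$$

The six terms are bounded in absolute value by $\Omega^2\bar\mu$ times $1$, $2.1$, $2.3$, $0.6$, $2.1$ and $0.4$, respectively. Thus $|r|\le9\Omega^2\bar\mu\hat h_k=0.9\,\delta\bar\mu<\delta\mu$ on $[0,t']$. The inequality is strict, so by continuity (4) holds on all of $[0,\hat h_k]$. ∎

## 5. Global convergence and complexity

In this section we bound the growth of the shifts, and with it the number of iterations. Let $F$ be monotone, let $x^*$ be any solution, and put

$$y^*=F(x^*),\qquad w=x^*+y^*\ge0,\qquad K=n+w^T\eta.$$

The first lemma adapts a standard estimate for infeasible interior-point methods [16, Ch. 6].

**Lemma 5.1.** *In $\mathcal N$,*

$$\frac1\mu\sum_i(x_i^*v_i+y_i^*u_i)+\frac34\sum_iG_i\eta_i\le K,\qquad\sum_i\frac{w_i(1+\gamma_i)}{G_i}\le K.\tag{8}$$

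*Proof.* Monotonicity and $(x^*)^Ty^*=0$ give $(x^*)^Ty+(y^*)^Tx\le x^Ty$. Add $w^T\rho$ to both sides and apply Lemma 3.3 c) to obtain the first inequality. The second follows from it and Proposition 2.1 c). ∎

**Proposition 5.2.** *Along a $\delta$-path, $\dot K\le0.28K$ and*

$$K(t)\le K(0)\exp\big(2\delta t+\nu\min\{2t,15n\}\big).\tag{9}$$

*If the path starts at (5), then $K(0)\le n+2\|w\|_1/R$, and $\|x(t)\|_\infty\le8RK(t)$ whenever $\delta t\le10^{-2}$.*

*Proof.* By (6) and (8),

$$\frac{\dot K}K\le2\delta+\sum_i\frac{w_i\gamma_i}{KG_i}\le2\delta+\max_i\frac{\gamma_i}{1+\gamma_i}.\tag{10}$$

By Lemma 3.3, the last expression is at most $0.28$ and at most $2\delta+2\nu$. This gives the bound with $2t$ in (9).

For the bound with $15n$, we show that each index contributes only a bounded amount over all time. For $w_i>0$, put $\zeta_i=w_i/(K\sqrt\mu)$. Lemma 3.3 a) and (8) give $\sqrt\mu/G_i\le\min\{1,1/\zeta_i\}$. Therefore

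$$\frac{w_i\gamma_i}{KG_i}\le2\nu\zeta_i\Big(\frac{\sqrt\mu}{G_i}\Big)^3\le2\nu\min\{\zeta_i,\zeta_i^{-2}\}.$$

Moreover, $\frac d{dt}\ln\zeta_i\ge\frac{1-\delta}2-0.28\ge\frac15$. A change of variable gives

$$\int_0^t\min\{\zeta_i,\zeta_i^{-2}\}\,dt'\le5\int_0^\infty\min\{\zeta,\zeta^{-2}\}\frac{d\zeta}\zeta=\frac{15}2.$$

Integrating the first inequality in (10) completes the proof of (9).

For the start (5), Lemma 3.4 bounds $K(0)$. Together with (6), it gives $\eta_i\ge1/(3R)$ when $\delta t\le10^{-2}$. Then (8) gives $G_i\le4RK$, and so $-R/8\le x_i\le u_i\le8RK$. ∎

These estimates do not use linearity, and they have the following consequence for the NCP.

**Corollary 5.3.** *Let $F$ be monotone and continuously differentiable, and let the NCP have a solution. A Jacobian smoothing trajectory starting at (5) exists for all $t\ge0$. It is bounded, and its accumulation points as $t\to\infty$ are solutions.*

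*Proof.* By Lemma 3.6, the differential equation has a continuous right-hand side, so it has a local solution. Proposition 5.2 with $\delta=0$ bounds any solution uniformly in $t$, so it extends to $[0,\infty)$. Lemma 3.3 c) gives the last claim. ∎

The next theorem is our first main result.

**Theorem 5.4.** *Let a monotone LCP have a solution $x^*$ and satisfy (5). For every $\lambda\in[2,4)$, Algorithm 1 stops after at most*

$$1+\frac{1100}\sigma\Big(n+\frac{2\|w\|_1}R\Big)^2L^2\exp\big((4-\lambda)\min\{3L,8n\}\big)$$

*iterations.*

*Proof.* The iterate $x^k$ is the point of the polygon at time $h_0+\dots+h_{k-1}$. If this time is at least $T$, then $\sqrt{\mu_k}\le\varepsilon$, and the algorithm stops by Lemma 3.3 c). At earlier iterates, (8) and (9) give

$$\Omega_k\le2\sqrt n+\tfrac43K\le\bar\Omega:=\tfrac{10}3K(0)\exp\big(2\sigma+\nu\min\{6L,15n\}\big).$$

The number of iterations is therefore at most $1+10T\bar\Omega^2/\delta=1+90L^2\bar\Omega^2/\sigma$. ∎

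**Corollary 5.5.** *Let a monotone LCP satisfy $\|M\|_\infty\le1/64$ and $\|q\|_\infty\le R/64$, and let it have a solution in $[0,R]^n$. If $\sigma$ is fixed and $0<4-\lambda\le1/\min\{n,L\}$, then Algorithm 1 stops after $O(n^2L^2)$ iterations.*

*Proof.* Condition (5) holds and $\|w\|_1\le nR$. ∎

For arbitrary data, divide $F$ and $\varepsilon$ by $64\max\{1,\|M\|_\infty,\|q\|_\infty/R\}$. The output then has residual at most $\varepsilon$ for the original problem, and $L$ increases by at most the logarithm of that factor.

## 6. Exponential lower bound

In this section we show that the exponential dependence on $(4-\lambda)n$ cannot be removed from Theorem 5.4. We assume that $n$ exceeds a sufficiently large absolute constant. The letter $C$ denotes absolute constants.

Let $p\ge2$ be even, $m\ge1$ and $n=3p+m+3$. Put

$$A=2000n,\qquad\Lambda=2^{12n},\qquad g_i=7^{\,i-p-1}\quad(1\le i\le p).$$

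Consider variables $\xi,z_1,\dots,z_p$, and write $\tilde z_i=z_i-2$ and $\tilde z_0=0$. Define the following affine functions, which we call *rows*:

$$\begin{aligned}
\ell_i^\pm&=1-\tfrac14\tilde z_{i-1}\mp\tilde z_i\quad(1\le i\le p),&\qquad\ell_j&=\xi-jA\quad(1\le j\le m),\\
\ell_{m+1}&=\xi-(m+1)A+\textstyle\sum_ig_i\tilde z_i,&\ell_{m+2}&=-\tilde z_p.
\end{aligned}$$

Give $\ell_i^\pm$ the weight $\alpha=1$, and give $\ell_j$ the weight $\alpha_j=\Lambda^{-4j}$ for $1\le j\le m+2$. Introduce a slack variable $s_\ell$ for each row, and set

$$x=(\xi,z,s),\qquad f(x)=\frac1{256}\sum_\ell(s_\ell-\alpha_\ell\,\ell)^2,\qquad F=\nabla f.\tag{11}$$

This is an LCP with a symmetric positive semidefinite matrix and rational data of bit length polynomial in $n$.

The inequalities $\ell_i^\pm\ge0$ describe a Klee–Minty cube [11]. Parametric objectives can produce exponentially long paths on such sets [6, 14]. Interior-point paths can be made to visit the vertices by starting near the boundary [12] or by adding exponentially many constraints [5]. Here the drift (6) pushes the path to the boundary. Each of $\ell_1,\dots,\ell_m$ in turn multiplies the accumulated shift by a fixed factor. Row $\ell_{m+1}$ transmits the result to the cube as a linear objective, and $\ell_{m+2}$ then varies that objective.

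At $x=\mathbf 1$, all $|s_\ell-\alpha_\ell\ell|$ are at most $5/4$, and $\sum_\ell\alpha_\ell|\partial\ell|\le3$ for the partial derivative in each of $\xi,z_1,\dots,z_p$. So (5) holds with $R=1$.

At $\xi=(m+2)A$ and $\tilde z=(0,\dots,0,-\frac12)$, every row is at least $\frac12$. Taking $s_\ell=\alpha_\ell\ell$ gives a solution $x^*$ with $F(x^*)=0$ and $\|w\|_1\le Cn^2$.

Set $\varepsilon=\Lambda^{-8m-21}$ and $T=3\ln(1/\varepsilon)$. Fix a $\delta$-path on $[0,T]$ starting at (5), with $\sigma:=\delta T\le10^{-6}$. The case $\delta=0$ is allowed.

For the coordinates $\xi$ and $z_i$, let $\alpha=1$ and let $\ell$ be the coordinate itself. For each of the $n$ coordinates define

$$E=\frac\alpha{\sqrt\mu},\qquad B=\frac{\alpha v}\mu,\qquad H=\alpha\eta,\qquad Y=B-H=\frac{\alpha y}\mu.$$

Slack coordinates carry the indices of their rows. The coordinate $\xi$ carries the index $0$, so $\ell_0=\xi$. We write $Z_i$ for the value of $Y$ at $z_i$, and put

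$$W=\sum_{j=0}^mH_j,\qquad P=Y_{m+1},\qquad D_i=Y_i^+-Y_i^-.$$

Every coordinate of $x^*$ is at least $\alpha/2$. Thus (8), the definition of $K$, and Propositions 3.5 and 5.2 give

$$K(0)\le Cn^2,\qquad B,H\le2K,\qquad H\le E/2,\qquad W\ge\tfrac13,\qquad B,H,W,|\ell|\le\Lambda.\tag{12}$$

The last bound uses $K\le Cn^2e^{7.5n}$.

The components of $\nabla f$ corresponding to $\xi$ and $z$ give

$$\sum_{j=0}^mB_j=W-P,\tag{13}$$

$$D_i=g_iP+Z_i-\tfrac14(Y_{i+1}^++Y_{i+1}^-)\quad(i<p),\qquad D_p=g_pP+Z_p-Y_{m+2}.\tag{14}$$

For a slack coordinate, $\alpha\ell=s-128y$, and hence

$$\ell=\frac{uv/\mu}B-\frac{H+128Y}{E^2}.\tag{15}$$

For $\xi$ and $z_i$, the same identity holds without the term $128Y$.

Call a coordinate *on* if $E\ge17\max\{B,H\}$. Call a slack coordinate *off* if $E\le\Lambda^{-2}$.

**Lemma 6.1.** *If a coordinate is on, then $\frac12\le B\ell\le2$. If it is off, then $\min\{s,y\}\ge\sqrt\mu/300$ and $B,H\le1/\Lambda$.*

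*Proof.* The first claim follows from (15), since $1\le uv/\mu\le\frac54$ and $129/17^2<\frac12$.

If the coordinate is off, then $|s-128y|\le\sqrt\mu/\Lambda$. Also $\max\{s,y\}\ge\sqrt\mu/2$, because $\max\{u,v\}\ge\sqrt\mu$. So both $s$ and $y$ are at least $\sqrt\mu/300$. From $sy\le\mu$ we get $v\le301\sqrt\mu$, that is, $B\le301E$. The bound on $H$ follows from (12). ∎

For $1\le j\le m+2$, let *stage $j$* be the time interval on which $\Lambda^{-2}\le E_j\le\Lambda^2$. Row $j$ is off before its stage and on from the end of it. Each stage ends when the next begins. The last one ends at $\mu=\Lambda^{-8m-20}$, which is before time $T$.

We first control the coordinates of weight one. Let $t_0=5\ln(9K(0))$, which precedes stage 1. Let $\bar H_i(t)$ be the maximum of $H_i^+$ and $H_i^-$ over $[t_0,t]$.

**Lemma 6.2.** *There is $S$ with $n\le S\le Cn^6$ such that, for $t_0\le t\le T$, all coordinates of weight one are on and*

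$$|\tilde z_i|<\tfrac43,\qquad|Z_i|\le2S,\qquad\bar H_i(t)\le2S+3\sigma\max_{[t_0,t]}|D_i|,\tag{16}$$

$$|D_i|-2\bar H_i\le Y_i^++Y_i^-\le|D_i|+6.\tag{17}$$

*Proof.* Since $K(t)\le K(0)e^{0.28t}$, we have $\sqrt\mu\,K\le\frac14K(0)e^{-t/5}\le\frac1{36}$ for $t\ge t_0$. By (12), the coordinates of weight one are on.

For these coordinates, $1/G\le B$ by Proposition 2.1 c). So (6) and Lemma 3.3 b) give $\dot H\le\mu B^3+2\delta B$. Moreover, $H(t_0)\le CK(0)^3$ and $\mu B^3\le K(0)^3e^{-0.15t}$. For a suitable $S$, it follows that

$$H(t)\le S+2\sigma\max_{[t_0,t]}B.\tag{18}$$

By Lemma 6.1, $\ell_i^\pm>0$, and induction gives $|\tilde z_i|<\frac43$. Thus $z_i>\frac23$, its value of $B$ is at most 3, and (18) gives $|Z_i|\le2S$.

Next, $\ell_i^++\ell_i^-\ge\frac43$, so $\min\{B_i^+,B_i^-\}\le3$. Hence $B_i^\pm\le3+|D_i|+\bar H_i$, and (18) gives the bound on $\bar H_i$. Finally, $Y_i^++Y_i^-=|D_i|+2\min\{Y_i^+,Y_i^-\}$, and this minimum lies in $[-\bar H_i,3]$. ∎

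The next lemma is the source of the exponential factor.

**Lemma 6.3.** *From the end of stage $m$ onwards, $W\ge\frac13e^{\nu m/343}$.*

*Proof.* The function $e^{\delta t}W$ is nondecreasing and $W(0)\ge\frac25$. It suffices to show that its logarithm increases by at least $\nu/343$ in each stage $j\le m$.

During such a stage, $E_j/W$ passes from below 1 to above 2, and $\frac d{dt}\ln(E_j/W)\le0.51$. So the stage contains an interval of length at least 1 on which $W\le E_j\le2W$. We work on this interval.

The later rows are off, so (13) gives

$$\Big|B_j-W+\sum_{i<j}B_i\Big|\le n/\Lambda\le\tfrac1{20}.$$

In particular, $B_j\le2W$. By (15), $\ell_j\ge-128B_j/E_j^2\ge-768$. Consequently $\ell_i\ge A/2$ for $0\le i<j$. These coordinates are on, so $\sum_{i<j}B_i\le4n/A=1/500$. Therefore $B_j\ge W/2$.

It follows that $v_j/\sqrt\mu=B_j/E_j\in[\frac14,2]$. Lemma 3.3 gives $u_j\le5\sqrt\mu$ and $G_j\le7\sqrt\mu$. By (6),

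$$\dot W+\delta W\ge\frac{\alpha_j\gamma_j}{G_j}\ge\frac{\nu\alpha_j\mu}{G_j^3}\ge\frac{\nu E_j}{343}\ge\frac{\nu W}{343}.\qquad∎$$

We now show that $P$ becomes comparable to $W$ and is nondecreasing up to constants. Write $P_+=\max\{P,0\}$.

**Lemma 6.4.** *Let $Q=\min\{W,AE_{m+1}^2\}$. On $[t_0,T]$ we have $Q/512-1\le P\le Q+1$. Consequently,*

$$P_+(t')\le1025\,(P_+(t)+1)\qquad(t_0\le t'\le t\le T).\tag{19}$$

*Proof.* Before stage $m+1$, both $|P|$ and $Q$ are at most $1/\Lambda$, and the first claim is clear. From the start of that stage, the coordinates $0,\dots,m$ are on. Hence $\xi>mA$. Since $|\sum_ig_i\tilde z_i|<1$, this gives $\ell_{m+1}\ge-A-1$. Write $E=E_{m+1}$.

By (13), $P\le W$. If $P\ge1$, then $B_{m+1}\ge1$, and (15) gives $128P/E^2\le A+3$. This proves the upper bound.

If $\xi\ge mA+A/4$, then $\sum_{j\le m}B_j\le8n/A<1$, so $P\ge W-1$. Otherwise $\ell_{m+1}\le-A/2$, and (15) gives

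$$128P\ge AE^2/2-E/2\ge AE^2/4-1.$$

This proves the lower bound. Finally, $e^{\delta t}Q$ is nondecreasing, so $Q(t')\le2Q(t)$, and (19) follows. ∎

Assume from now on that

$$7^p\le n^{-7}e^{\nu m/343}.\tag{20}$$

Let $t_1$ be the start of stage $m+2$. During this stage $Q=W$, so Lemmas 6.3 and 6.4 give

$$g_iP\ge7^{-p}P\ge n^7/1536-1\ge1000S.\tag{21}$$

On this stage define $\tau_i=D_i/(g_iP)$. Row $m+2$ is off at $t_1$, so (14) gives $|\tau_p(t_1)-1|\le0.003$. Let $t_2$ be the largest time in the stage such that $\frac15\le\tau_p\le\frac65$ on $[t_1,t_2]$.

The next lemma shows that the $\tau_i$ are approximately the iterates of a tent map.

**Lemma 6.5.** *On $[t_1,t_2]$:*

a) *$\big|\tau_{i-1}-\big(1-\frac74|\tau_i|\big)\big|\le\frac1{12}$ for $2\le i\le p$;*

b) *$\tau_i\ge\frac15$ implies $\tilde z_i>\frac12$, and $\tau_i\le-\frac15$ implies $\tilde z_i<-\frac12$.*

*Moreover, $\tau_p(t_2)=\frac15$.*

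*Proof.* We prove by downward induction on $i$ that

$$|D_i|\le\tfrac65g_iP_++10S\quad\text{on }[t_0,t_2].\tag{22}$$

For $i=p$, this follows from (14) before $t_1$, and from the definition of $t_2$ afterwards. Suppose that it holds for $i$. Then (16), (19) and $\sigma\le10^{-6}$ give

$$\bar H_i\le\tfrac1{50}g_iP_++3S.\tag{23}$$

For $i\ge2$, we combine this with (14), (17) and $g_i=7g_{i-1}$ to obtain

$$\big|D_{i-1}-g_{i-1}P+\tfrac14|D_i|\big|\le0.07g_{i-1}P_++4S.\tag{24}$$

Since $P\ge-1$, inequalities (22) and (24) give

$$-1.17g_{i-1}P_+-8S\le D_{i-1}\le1.07g_{i-1}P_++4S.$$

This completes the induction. Part a) follows from (24) and (21).

If $\tau_i\ge\frac15$, then (23) and (21) give $B_i^+\ge D_i-\bar H_i\ge0.17g_iP\ge170$. Thus $\ell_i^+\le\frac1{85}$, and $\tilde z_i\ge\frac23-\frac1{85}>\frac12$. The other case of b) is symmetric.

By b), $\ell_{m+2}<-\frac12$ on $[t_1,t_2]$. This row is therefore not on, so $t_2$ precedes the end of the stage. Hence $\tau_p(t_2)\in\{\frac15,\frac65\}$.

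If $Y_{m+2}<-1$ at $t_2$, then $H_{m+2}>1$ and $E_{m+2}>2$. Equation (15) would give $\ell_{m+2}\ge-1/(2E_{m+2})>-\frac14$, a contradiction. So $Y_{m+2}\ge-1$, and (14) gives $\tau_p(t_2)\le1.003$. ∎

**Theorem 6.6.** *Let $n$ be sufficiently large and assume (20). Consider a $\delta$-path of problem (11) on $[0,T]$, starting at (5) with $R=1$, such that $\delta T\le10^{-6}$. There are $2^{p/2-1}+1$ increasing times at which $\tilde z_1$ is alternately greater than $\frac12$ and less than $-\frac12$, starting with either sign. Up to the last of these times, $\|\min\{x,F(x)\}\|_\infty>\varepsilon$.*

*Proof.* Say that a function has $k$ *crossings* if it is alternately at least $\frac12$ and at most $-\frac12$, starting with either sign, at $k+1$ increasing times in $[t_1,t_2]$. Lemma 6.5 gives $\tau_{p-1}(t_1)<-\frac12$ and $\tau_{p-1}(t_2)>\frac12$. So $\tau_{p-1}$ has one crossing.

Two applications of Lemma 6.5 a) give

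$$\tau_{i+2}=0\ \Longrightarrow\ \tau_i\le1-\tfrac74\cdot\tfrac{11}{12}+\tfrac1{12}<-\tfrac12,$$

$$|\tau_{i+2}|=\tfrac12\ \Longrightarrow\ \tau_i\ge1-\tfrac74\cdot\tfrac5{24}-\tfrac1{12}>\tfrac12.$$

By continuity, each crossing of $\tau_{i+2}$ contains two crossings of $\tau_i$. Thus $\tau_1$ has $2^{p/2-1}$ crossings, and Lemma 6.5 b) transfers them to $\tilde z_1$.

For $t\le t_1$, row $m+2$ is off, so the residual is at least $\sqrt\mu/300>\varepsilon$. On $[t_1,t_2]$, (13) and (21) give $\sum_{j=0}^mY_j=-P\le-n$. Some $Y_j$ is then at most $-1$, and the corresponding component of $F$ is at most $-\mu<-\varepsilon$. ∎

The theorem applies in particular to the exact trajectory. Any polygon that can be parametrized to stay within distance $\frac12$ of that trajectory therefore has at least $2^{p/2-1}$ segments, however it is computed. For Algorithm 1 we obtain our second main result.

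**Theorem 6.7.** *There are absolute constants $n_0$ and $C$ with the following property. For every $n\ge n_0$ and $\lambda\in[2,4)$, there are a tolerance $\varepsilon\ge2^{-Cn^2}$ and an LCP of order $n$ such that:*

a) *$M$ is symmetric positive semidefinite, the data are rational of bit length polynomial in $n$, condition (5) holds with $R=1$, and some solution has $\|w\|_1\le Cn^2$;*

b) *Algorithm 1 with $R=1$ and $\sigma\le10^{-6}$ takes at least $n^{-2}e^{(4-\lambda)n/16000}$ iterations, whichever steps are chosen in* **S3**.

*Proof.* Let $p$ be the largest even integer with $7^p\le n^{-7}e^{\nu n/686}$. Then

$$2^{p/2-1}\ge\tfrac14\big(n^{-7}e^{\nu n/686}\big)^{\ln2/(2\ln7)}\ge n^{-2}e^{(4-\lambda)n/16000}.$$

If $p<2$, the claimed bound is less than one. In that case use (11) with $p=2$, whose starting point fails the test in **S1** by Lemma 6.1.

Otherwise $m=n-3p-3\ge n/2$, so (20) holds, and we use (11). If a run stops before time $T$, prolong it with the steps $\hat h_k$, ignoring **S1**. By Proposition 4.1 and the proof of Theorem 5.4, this gives a $\delta$-path on $[0,T]$.

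Theorem 6.6 shows that the original run cannot have stopped before all the crossings of $\tilde z_1$ were completed. Since $\tilde z_1$ is affine along each step, the run has at least $2^{p/2-1}$ steps. ∎

**Corollary 6.8.** *Fix $\sigma\in(0,10^{-6}]$, and let Algorithm 1 use $\lambda_n\in[2,4)$ on problems of order $n$. Its iteration count on solvable monotone LCPs satisfying (5) is bounded by a polynomial in $n$, $L$ and $\|w\|_1/R$ if and only if $4-\lambda_n=O(\ln n/n)$.*

*Proof.* Combine Theorems 5.4 and 6.7. ∎

## 7. Final remarks

For the method studied here, the question in [15] about the role of $\lambda$ has a quantitative answer: on $[2,4)$, the worst-case complexity is governed by $(4-\lambda)n$. Take the problems that Theorem 6.7 provides for $\lambda=2$. With $\sigma=10^{-6}$, the Fischer–Burmeister function needs exponentially many iterations. The choice $\lambda=4-1/n$ solves the same problems, from the same starting point, in polynomially many.

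Our bounds count linear systems in exact arithmetic, and we make no claim about practical performance. The bound $O(n^2L^2)$ is larger than the best interior-point bounds and than the bound in [4], which concerns a different direction and assumes strict feasibility. The factor $L^2$ arises because (6) hardly damps past errors. The same factor occurs for primal-dual affine scaling [13].

The lower bound concerns methods that track the trajectory, on the problem as scaled in (11). It does not cover the line search and smoothing update of [10, 15]. It would be interesting to determine the complexity of those algorithms as a function of $\lambda$, and to treat the range $0<\lambda<2$.
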